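# Fragments of the Temporalized Point Calculus Capture NP up to Polynomial-Time Turing Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

A central goal of research on *combined qualitative formalisms* is to separate their tractable fragments from their NP-complete ones. In this paper, we study this question for one of the simplest combinations, the *temporalized point calculus*, which describes points moving continuously on a line. We prove that every problem in NP is polynomial-time Turing equivalent to the satisfiability problem of a set of *basic* relations of this calculus, for a number of instants that depends on the problem. We also characterize the many-one degrees of its fragments. If $\mathsf P\neq\mathsf{NP}$, it follows that some fragments are neither tractable nor NP-complete, and that neither the tractable nor the NP-complete fragments can be recursively enumerated when the number of instants varies. Fragments are here arbitrary sets of relations, not necessarily closed under composition.

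## 1 Introduction

Qualitative formalisms describe time and space with finitely many relations. Satisfiability is often NP-complete for the whole formalism, so one studies its *fragments*, that is, its subsets of relations. For classical formalisms, this study has led to dichotomies. In particular, every fragment of the interval algebra is either tractable or NP-complete, and one can decide which (Krokhin, Jeavons, & Jonsson, 2003).

Cohen-Solal, Bouzid, and Niveau (2026) extend the search for tractable fragments to combinations of formalisms. Their *multi-algebras* cover loose integrations, multi-scale descriptions, and temporal sequences, and they give sufficient conditions for tractability. It is natural to ask whether such conditions can be completed into a classification.

We answer this question negatively, assuming $\mathsf P\neq\mathsf{NP}$, for one of their running examples: the temporalized point calculus. Its networks are sequences of point algebra networks. The only interdependency is that two points cannot exchange their order between consecutive instants.

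**Example 1.** Consider two instants and the constraints $x\,(<,=)\,y$ and $x\,(=,<)\,z$. Each instant is satisfiable separately. However, $z<y$ at the first instant and $y<z$ at the second, so the description is unsatisfiable. The conflict involves a pair on which no constraint was stated.

We show that this single interdependency is as expressive as NP. For every $L\in\mathsf{NP}$, we construct a number $m$ of instants and a set of basic relations on $m$ instants whose satisfiability problem is polynomial-time Turing equivalent to $L$. Thus one fragment is equivalent to graph isomorphism, and another to integer factoring.

The difficulty is the upper bound. A hardness proof only needs to understand the networks that it builds. We must reduce *every* network over the fragment to $L$, including those in which the gadgets are duplicated, subdivided, incomplete, or wrongly assembled. We therefore divide the instants into groups. All groups but one pose a tractable problem, and together they force each connected network to describe a part of a single computation. The last group, of four instants, performs a search that becomes trivial when the description is incomplete.

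Section 2 recalls the calculus and discusses related work. Section 3 develops the geometric tools and identifies a family of tractable fragments. Section 4 builds a finite control, tapes, and a search mechanism out of moving points. Section 5 proves the main theorem and its consequences. The last section discusses the limitations of the results and concludes.

## 2 Background and Related Work

### 2.1 The Temporalized Point Calculus

The point algebra $\mathrm{PA}$ consists of the unions of the basic relations $<$, $=$, $>$. We use the following temporalization, with fixed instants $\tau_1<\dots<\tau_m$.

**Definition 2** (Cohen-Solal et al., 2026). The entities of $\mathrm{TPC}_m$ are the continuous functions from $[\tau_1,\tau_m]$ to $\mathbb R$. Its relations are the tuples $R\in\mathrm{PA}^m$, and $R$ is *basic* if all its components are. A pair of entities satisfies $R$ if:

- it satisfies $R_i$ at each instant $\tau_i$;
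- on each interval $[\tau_i,\tau_{i+1}]$, it passes directly from its basic relation at $\tau_i$ to its basic relation at $\tau_{i+1}$, with no other change.

A *network* over $\mathcal S\subseteq\mathrm{PA}^m$ is a finite set of variables with constraints $x\,R\,y$, where $R\in\mathcal S$. As usual, a pair without a stated constraint carries the universal relation, so the second condition applies to every pair. We denote by $\mathrm{Sat}(\mathcal S)$ the satisfiability problem of these networks.

We say that $u,v\in\mathbb R^m$ *cross* if $(u_i-v_i)(u_{i+1}-v_{i+1})<0$ for some $i$. A set is *non-crossing* if no two of its elements cross. Every chain for the componentwise order is non-crossing, and in $\mathbb R^2$ the converse holds.

**Lemma 3.** *A network is satisfiable if and only if its variables can be assigned pairwise non-crossing vectors of $\mathbb R^m$ that satisfy the stated constraints componentwise.*

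*Proof.* Evaluate a solution at $\tau_1,\dots,\tau_m$. By continuity, a crossing would produce the intermediate relation $=$, which is forbidden. Conversely, interpolate non-crossing vectors linearly. On $[\tau_i,\tau_{i+1}]$, the difference of two functions is affine and does not take opposite signs. Its sign is therefore constant in the interior and equal to its sign at one of the ends. ∎

Only the order of the values at each instant matters, so $\mathrm{Sat}(\mathcal S)$ is in NP.

### 2.2 Complexity of Combined Formalisms

Westphal, Hué, Wölfl, and Nebel (2013) proved that temporal sequences over the point algebra are NP-complete under continuity constraints. Cohen-Solal et al. (2026) give two general tractability theorems, by slicing and by refinement. Tractable fragments are known for topological sequences (Cohen-Solal, 2020, 2026b) and for multi-scale intervals (Cohen-Solal, 2026a).

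Several neighboring settings have dichotomies. This is the case for constraints definable in $(\mathbb Q,<)$ (Bodirsky & Kára, 2010), and for first-order expansions of its algebraic powers (Bodirsky, Jonsson, Martin, Mottet, & Semanišinová, 2024). These results do not cover $\mathrm{TPC}_m$, where non-crossing is imposed on all pairs.

Non-crossing is also related to level planarity, whose constrained version is NP-hard on four levels (Blažej et al., 2024). Our staircases are a counterpart of the caterpillars of two-level planar drawings (Harary & Schwenk, 1972), except that distinct variables may coincide.

### 2.3 Classes of Problems without a Dichotomy

Ladner (1975) proved that if $\mathsf P\neq\mathsf{NP}$, some language of $\mathsf{NP}\setminus\mathsf P$ is not NP-hard, even under polynomial-time Turing reductions. Problems equivalent to arbitrary NP languages are known in fragments of existential second-order logic (Feder & Vardi, 1998), among infinite-domain constraint satisfaction problems (Bodirsky & Grohe, 2008), and among ordering problems with forbidden patterns (Kun & Nešetřil, 2025). In these works, the sentence, the structure, or the forbidden patterns are designed for the language. Here the semantics is given, and we may only choose a number of instants and a set of basic relations.

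Bodirsky and Knäuer (2023) proved that the tractability of finite relation algebras is undecidable. Their proof uses the undecidability of representability and an algebra whose satisfiability problem is undecidable. All the problems that we consider are in NP.

We borrow several ideas. Making incomplete encodings trivially satisfiable goes back to Feder and Vardi (1998). Checking a computation by writing it and reading it backward follows Baker and Book (1974). Our search problem is a variant of the shortest common superstring problem (Gallant, Maier, & Storer, 1980). The last step of Proposition 12 uses the algorithm for max-closed constraints (Jeavons & Cooper, 1995) on a finite sample (Bodirsky, Macpherson, & Thapper, 2013).

## 3 Devices and Staircases

In this section, we introduce a language for building sets of basic relations. We then show that non-crossing makes certain networks rigid, and we deduce a tractability result.

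### 3.1 Devices

We write a basic relation as a sign vector $s\in\{-,0,+\}^m$. The constraint $x\,s\,y$ means that $y_i-x_i$ has sign $s_i$ for every $i$.

**Definition 4.** Let $\Sigma$ be a finite alphabet. A *$\Sigma$-graph* is a finite directed multigraph whose edges are labeled by $\Sigma$. A *device* is a map $\rho\colon\Sigma\to\{-,0,+\}^k$. A *realization* of a $\Sigma$-graph for $\rho$ assigns pairwise non-crossing vectors of $\mathbb R^k$ to its vertices, so that every edge $x\to y$ labeled $a$ satisfies $x\,\rho(a)\,y$.

The *juxtaposition* of devices $\rho_1,\dots,\rho_s$ is the device $a\mapsto(\rho_1(a),0,\rho_2(a),0,\dots,0,\rho_s(a))$.

By Lemma 3, a network over $\rho(\Sigma)$ is satisfiable if and only if the corresponding $\Sigma$-graph is realizable for $\rho$. Connectivity always refers to the underlying undirected graph.

**Lemma 5.** *We have the following properties:*

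1. *A graph is realizable for a juxtaposition if and only if it is realizable for each of its devices.*
2. *A graph is realizable if and only if each of its connected components is.*
3. *Reversing all the edges preserves realizability.*

*Proof.* For the first property, concatenate the realizations, giving every vertex the value $0$ at the separating instants. For the second, place the components far apart along the diagonal. For the third, negate all vectors. ∎

### 3.2 Staircases

We now look at two consecutive instants, drawn as the horizontal and vertical axes of a plane. A *staircase* is a polygonal line that goes alternately right and up, starting in either direction. Its maximal segments are its *sides*. We number them consecutively from the lower left. The *rank* of a segment is the number of the side that contains it. All segments have positive length.

**Lemma 6.** *Consider finitely many horizontal or vertical segments whose endpoints form a non-crossing set. Their union is non-crossing. If it is nonempty and connected, then it is a staircase, and two segments with a common endpoint $c$ obey the following rule:*

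- *if they are parallel, they have the same rank;*
- *otherwise, one lies before $c$ (to its left or below it), the other lies after $c$, and the rank of the latter exceeds that of the former by one.*

*Proof.* A point comparable with both ends of a horizontal or vertical segment is comparable with all its points. Applying this twice shows that the union is a chain. The sum of the coordinates is injective on a chain. If the union is connected, this sum parametrizes it by an interval, so it is a staircase.

Parallel segments with a common endpoint lie in one side. Perpendicular segments cannot both lie before $c$, or both after $c$, since their other endpoints would cross. Hence $c$ is the corner between their sides. ∎

### 3.3 Graphs over a Word

The graphs that we wish to build are paths. The graphs that we must analyze may also contain copies, zigzags, and subdivided edges. The following definition allows for these.

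**Definition 7.** A $\Sigma$-graph *lies over* a word $w_1\cdots w_n$ if it is connected and there is a map $t$ from its vertices to $[0,n]$ such that:

- every edge $x\to y$ satisfies $j-1\le t(x)<t(y)\le j$ for some integer $j$, and is then labeled $w_j$;
- every $j\in\{1,\dots,n\}$ arises in this way.

The edges associated with $j$ form the *slot* $j$. A slot is *simple* if no vertex is both the head of one of its edges and the tail of another.

If two edges of different slots share a vertex, then their slots are consecutive, the earlier edge enters the vertex, and the later one leaves it. The *path of $w$* is the directed path labeled by $w$. It lies over $w$, with simple slots.

**Lemma 8.** *Let $G$ lie over $w$.*

1. *Contracting the edges of some slots gives a graph that lies over $w$ with the corresponding letters erased. The remaining simple slots stay simple.*
2. *For every factor of $w$, some subgraph of $G$ lies over this factor, with the slots inherited from $G$.*

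*Proof.* For the first assertion, compose $t$ with the map that collapses the intervals of the erased slots. A vertex that is both a head and a tail in a remaining slot lies in the interior of its interval, so it is not affected by the contraction.

For the second, let the factor be $w_i\cdots w_j$. Take a shortest sequence of successively adjacent edges from slot $i$ to slot $j$. ∎

Contracting edges whose sign vector is zero does not change the realizations. We often do so implicitly. The next lemma shows that the ranks depend only on the word.

**Lemma 9.** *Let $G$ lie over $w$, and consider two consecutive instants such that no letter of $w$ has a nonzero sign at both. Project a realization of $G$ on these instants, and erase the letters of sign $(0,0)$. The remaining edges, if any, form a staircase, and the edges of a slot all have the same rank. From one slot to the next, the rank is unchanged if they are parallel. Otherwise, it changes by $+1$ or $-1$ according to the sign of the later slot.*

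*Proof.* We obtain a staircase by Lemma 6. Define numbers $r(j)$ for the slots by the stated rule. By the rule of Lemma 6, the rank of an edge minus the number of its slot is the same for adjacent edges. It is therefore constant, since $G$ is connected. ∎

A third instant allows us to store a bit on a side. Name three consecutive instants $A,B,C$, and write $A(x),B(x),C(x)$ for the corresponding values of a vertex $x$ in a given realization. We call $B(x)$ its *height*. A height is *flat* if all the vertices at this height have the same value of $C$. We set
$$H=(+,0,0),\qquad H^*=(+,0,+),\qquad V=(0,+,0).$$

**Lemma 10.** *In any realization, the height of an edge of sign $\pm H^*$ is not flat. If a subgraph lies over a word whose nonzero signs are $V,H,V$ or $-V,-H,-V$, then the height of its edges of sign $\pm H$ is flat.*

*Proof.* The first assertion is immediate. For the second, $C$ is constant on the subgraph. By Lemma 9, the edges of sign $\pm H$ have a common height $b$, and the subgraph has vertices strictly below and strictly above $b$. A vertex of height $b$ with another value of $C$ would cross one of them. ∎

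### 3.4 Tractability of Tame Devices

We now identify the devices that we can handle in polynomial time on arbitrary graphs.

**Definition 11.** A pair of instants $(i,i+1)$ is *sparse* for a device if no letter has a nonzero sign at both. The device is *tame* if, of any two pairs $(i-1,i)$ and $(i,i+1)$, at least one is sparse.

A juxtaposition of tame devices is tame.

**Proposition 12.** *Realizability for a tame device is decidable in polynomial time.*

*Proof.* We may assume that the graph is connected. Let $n$ be its number of vertices.

We first eliminate the non-crossing condition at each sparse pair. Call an edge *moving* if its sign at this pair is not $(0,0)$. If there is none, the condition holds automatically. Otherwise, identify the endpoints of the non-moving edges, for this pair only. For two adjacent moving edges, the rule of Lemma 6 either rules out a realization or determines the difference of their ranks. Propagating these differences along a spanning tree gives numbers $r(e)$, which equal the ranks in any realization up to a common constant. Edges with the same number are parallel. We impose the following conditions:

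- if $r(e)=r(e')$, then $e$ and $e'$ lie on the same line;
- if $r(e)<r(e')$, then each endpoint of $e$ is at most each endpoint of $e'$, at both instants.

These conditions are necessary, by Lemma 6. They also imply non-crossing at this pair, since any two vertices then share a coordinate or are comparable.

By tameness, the problem now splits into independent systems on one or two instants. A system on one instant can be given an unconstrained second instant. It remains to solve a system of constraints $x_i<y_i$ and $x_i\le y_i$, with $i\in\{1,2\}$, under non-crossing.

A solution is a chain of at most $n$ points, so it lies on a staircase with at most $2n$ sides. Give each side the length $2n$, and move the points to integer positions, keeping their order and keeping corners at corners. This preserves all comparisons in both coordinates. Thus, if there is a solution, there is one among the $O(n^2)$ integer points of a fixed staircase $T$ with $2n+1$ sides of length $2n$.

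Place every variable at the first point of $T$. While a constraint $x_i<y_i$ or $x_i\le y_i$ is violated, advance $y$ by one point, and reject if this is impossible. No variable ever passes its position in a solution on $T$. Indeed, if $y$ were at this position and $x$ at or before its own, that solution would violate the constraint too. The procedure is therefore correct, and it stops after $O(n^3)$ moves. ∎

## 4 Simulating Computations with Moving Points

This section builds the three parts of our construction. The control devices make a connected graph follow a finite automaton. The tape devices compare distant parts of a run. The search device encodes the choice of an NP certificate.

### 4.1 Finite Control

Fix a nondeterministic finite automaton with states $Q$ and transitions $\Delta$. We assume that it has a distinguished transition $\omega$ whose target has no outgoing transition. A *run* is any sequence of consecutive transitions; it need not begin in an initial state.

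The alphabet $\Sigma$ consists of the states and of three letters $\delta^-,\delta,\delta^+$ for each $\delta\in\Delta$. If $\delta$ goes from $q$ to $q'$, we say that each letter of the sequence $q,\delta^-,\delta,\delta^+,q'$ *follows* the preceding one. Two letters are *neighbors* if one follows the other.

The letters $\delta,\delta^+,q,\delta^-$ have respective *phases* $0,1,2,3$ in $\mathbb Z/4\mathbb Z$. The parity of a letter is that of its phase. The *word of a run* $\delta_1\cdots\delta_n$, with intermediate states $q_1,\dots,q_{n-1}$, is
$$\delta_1^-\delta_1\delta_1^+\,q_1\,\delta_2^-\delta_2\delta_2^+\cdots q_{n-1}\,\delta_n^-\delta_n\delta_n^+ .$$

**Definition 13.** The *control devices* are the following.

- The *clock* sends even letters to $(+,0)$ and odd letters to $(0,+)$.
- For distinct letters $a,b$ that are not neighbors, and for $\varepsilon\in\{+,-\}$, an *exclusion device* sends $a$ to $(+,0)$, $b$ to $(0,\varepsilon)$, and the other letters to $(+,+)$.
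- For each phase $i$ and each $\varepsilon=\pm1$, the *direction device* $D_{i,\varepsilon}$ sends the letters of phases $i-\varepsilon,\ i,\ i+\varepsilon,\ i+2$ respectively to
$$(+,0,0),\quad(0,+,0),\quad(0,-,-),\quad(-,0,+).$$
- For each letter $a$, a *letter device* sends $a$ to $H^*$, the other letters of the same parity to $H$, and the remaining letters to $V$.
- For every $\delta\ne\omega$, the *guard* sends $\delta^-,\delta,\delta^+$ respectively to
$$(0,-,0,0),\quad(0,+,+,0),\quad(0,0,-,0).$$
It sends $\omega$ to $(+,0,0,-)$ and the remaining letters to zero.

All these devices are tame. We first check that they accept the intended graphs.

**Lemma 14.** *The path of the word of a run is realizable for every control device.*

*Proof.* For the clock and the letter devices, all signs are nonnegative, so unit steps give a chain.

For an exclusion device, no two consecutive letters both belong to $\{a,b\}$. Deleting the edges of sign $(+,+)$ thus leaves pieces with at most one edge. We place them in order, far apart along the diagonal.

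For $D_{i,+1}$, we go around the non-crossing points $(0,0,0)$, $(1,0,0)$, $(1,1,0)$, $(1,0,-1)$. For $D_{i,-1}$, we go around their negatives in the opposite order.

For the guard, each factor $\delta^-\delta\delta^+$ with $\delta\neq\omega$ goes around $(0,1,0,0)$, $(0,0,0,0)$, $(0,1,1,0)$. The transition $\omega$ can only occur last, and it leads from $(0,1,0,0)$ to $(1,1,0,-1)$. These four points are non-crossing. ∎

We now describe all the connected graphs that these devices accept. We denote by $G^\circ$ the graph obtained from $G$ by contracting the edges whose phase is not $0$.

**Proposition 15.** *Let $G$ be a connected $\Sigma$-graph that is realizable for every control device. After possibly reversing all its edges, $G^\circ$ lies over a word $w\in\Delta^*$ that is a run or a power of a single transition. This word can be computed in polynomial time. If $\omega$ occurs in $w$, then every slot not labeled $\omega$ is simple.*

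*Proof.* We may assume that $G$ has an edge. We proceed in six steps.

*Step 1: slots.* By Lemma 6, a realization for the clock is a staircase, say with $n$ sides. Parametrize its $j$-th side increasingly by $[j-1,j]$. If we keep only the parities of the labels, $G$ then lies over an alternating word of length $n$. Its slots can be computed as in Proposition 12.

*Step 2: junctions.* Let two edges with distinct labels share a vertex. If the labels were not neighbors, the other endpoints would cross in an exclusion device. We use $\varepsilon=+$ if both edges enter or both leave the vertex, and $\varepsilon=-$ otherwise.

The labels are therefore neighbors, so they have opposite parities and the edges lie in consecutive slots. We call such a pair of edges a *junction*. Its *direction*, $+1$ or $-1$, is the phase of the later edge minus that of the earlier edge.

*Step 3: a local property.* We prove the following claim.

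> $(*)$ Let $f$ and $e$ form a junction, with respective phases $i$ and $i+\varepsilon$. Let $Y$ be the component of $f$ in the subgraph of edges of phases $i$ and $i-\varepsilon$. Then $Y$ meets at most two slots, and it does not meet the slot of $e$.

By reversal, we may assume that $f$ is in slot $j$ and enters $x$, and that $e$ is an edge $x\to y$ of slot $j+1$. The slots of $Y$ form an interval, so it suffices to exclude $j+1$ and $j-2$. In both devices used below, $C$ is constant on $Y$, and Lemma 9 applies to $Y$ at the instants $(A,B)$.

In $D_{i-\varepsilon,-\varepsilon}$, the phases $i-\varepsilon,\ i,\ i+\varepsilon$ have signs $V$, $H$, $(-,0,+)$. If $Y$ meets slot $j+1$, it has a vertex $z$ with $B(z)>B(x)=B(y)$. Since $C(z)=C(x)<C(y)$, the vertices $y$ and $z$ cross.

In $D_{i,\varepsilon}$, these phases have signs $H$, $V$, $(0,-,-)$. If $Y$ has an edge $z\to z'$ in slot $j-2$, then $A(z')<A(x)=A(y)$. Hence $B(y)\ge B(z')>B(z)$. Since $C(y)<C(x)=C(z)$, the vertices $y$ and $z$ cross. This proves $(*)$.

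*Step 4: directions.* Suppose first that at most two phases occur in $G$. Among the phases $0$ and $1$, the letters $\delta$ and $\delta^+$ are each other's only neighbors. The same holds for $\delta$ and $\delta^-$ among the phases $0$ and $3$. By connectivity, all edges of phase $0$ have the same label. Thus $G^\circ$ lies over a power, possibly empty, of one transition, and we go to Step 6.

Suppose now that at least three phases occur. Let $Y$ be a component of the subgraph formed by two consecutive phases. Some edge of $Y$ forms a junction with an edge of a third phase. By $(*)$, $Y$ meets at most two slots.

Call *block* a component of the subgraph formed by one label. Consider a block of phase $i$ in slot $j$. The other edges adjacent to it have phases $i\pm1$ and lie in slots $j\pm1$. Two of them that lie in the same slot have the same phase, by $(*)$. Two of them that lie in different slots have different phases, by the preceding paragraph. Hence all the junctions of the block have the same direction.

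By connectivity, all the junctions of $G$ have the same direction. After possibly reversing $G$, this direction is $+1$. Then each slot has a single phase, and $n\ge3$. At each junction, the later label follows the earlier one.

*Step 5: labels.* Let $1<j<n$, and take a shortest sequence of adjacent edges from slot $j-1$ to slot $j+1$. By Step 2, its edges in slot $j$ have a common label $b$. Suppose that slot $j$ also contains a label $a\ne b$, and consider the letter device of $a$. Its signs at $(A,B)$ depend only on parity, so all the edges of slot $j$ have the same height (Lemma 9). By Lemma 10, this height is both flat and not flat, a contradiction. Thus slot $j$ has a single label.

If slot $1$ has phase $0$, each of its blocks has a junction with slot $2$, whose label $\delta^+$ follows only $\delta$. So slot $1$ also has a single label. The same argument applies to slot $n$. Consequently, every slot of phase $0$ has a single label, and these labels form a run $w$. By Lemma 8, $G^\circ$ lies over $w$.

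*Step 6: simple slots.* Suppose that $G$ has an edge labeled $\omega$, and edges $x\to y\to z$ both labeled by a transition $\delta\neq\omega$. Name the instants of the guard $K,A,B,K'$. Take a shortest walk from $y$ to an endpoint $c$ of an edge labeled $\omega$, and let $c'$ be the other endpoint. By reversal, we may assume that this edge is $c\to c'$.

Both $K$ and $K'$ are constant on $x,y,z,c$. From $K(z)<K(c')$ we get $A(z)\le A(c')=A(c)$. From $K'(c')<K'(x)$ we get $B(x)\ge B(c')=B(c)$. Hence $A(y)<A(c)$ and $B(y)>B(c)$, so $y$ and $c$ cross. This contradiction and Lemma 8 give the last assertion. ∎

### 4.2 Tapes

A *tape* is a two-way infinite sequence of cells, with a head placed between two cells. An *instruction* moves the head across one cell and names a bit for that cell. A sequence of instructions is *consistent* if no cell is given two different bits.

We represent each instruction by four *steps*, which are sign vectors on three instants. With $H_0=H$ and $H_1=H^*$, they are:

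| Instruction | Steps |
|---|---|
| forward, with bit $b$ | $H,\ V,\ H_b,\ V$ |
| backward, with bit $b$ | $-V,\ -H_b,\ -V,\ -H$ |

A device that uses only these steps and zero is tame. When a graph is labeled directly by steps, its realizations are understood for the identity device.

**Lemma 16.** *Let $v$ be the word of steps of a sequence of instructions. If some graph lying over $v$ is realizable, then the sequence is consistent. If the sequence is consistent, then the path of $v$ is realizable.*

*Proof.* Apply Lemma 9 to $(A,B)$. By induction on the instructions, the four steps across cell $h$ have ranks $4h+1,\dots,4h+4$, up to a common constant. They occur in increasing order for a forward move and in decreasing order for a backward move. The step $\pm H_b$ across cell $h$ therefore always lies on side $4h+3$. By Lemma 10, the height of this side is flat if $b=0$, and not flat if $b=1$. The sequence is thus consistent.

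Conversely, concatenate the forward steps of all the visited cells from left to right, with unit lengths. The resulting points form a chain, along which the path of $v$ moves back and forth. ∎

### 4.3 Search

We fix a language $L\in\mathsf{NP}$ and first translate it into a problem on words. A *pattern* is a word over $\{0,1,?\}$, where $?$ matches both bits. Positions are numbered from $0$. A system of patterns $(\pi_1,\dots,\pi_k;r)$ is *solvable* if some binary word $\lambda$ matches $r$ and has, for each $j$, a factor that matches $\pi_j$.

**Lemma 17.** *From $x$, one can compute in polynomial time a system $(\pi_1,\dots,\pi_k;r)$ such that:*

1. *it is solvable if and only if $x\in L$;*
2. *$\pi_1$ begins with $1$, and the system is solvable once this symbol is replaced by $?$;*
3. *all the $\pi_j$ end with $0$ and have the same length $\ell>|r|/2$.*

*Proof.* The theorem of Cook (1971) gives a formula in conjunctive normal form, with nonempty clauses, that is satisfiable if and only if $x\in L$. For each variable $v$, replace $\neg v$ by a new variable $v'$, and add the clauses $v\vee v'$ and $\neg v\vee\neg v'$. Every clause is now entirely positive or entirely negative. Take a new variable $z$, add $\neg z$ to every negative clause, and put the unit clause $z$ first. These changes preserve satisfiability and unsatisfiability. Without its first clause, the formula is satisfied by setting $z$ to $0$ and all other variables to $1$.

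Number the variables $0,\dots,p-1$ and the clauses $1,\dots,k$. Let $\chi_j\in\{0,1\}^p$ indicate the variables of clause $j$. Let $\beta_j$ be $1$ if this clause is positive, and $0$ otherwise. Set
$$r={?}^p\,\chi_1\cdots\chi_k\,0^p,\qquad \ell=(k+1)p+1.$$
The pattern $\pi_j$ has $\beta_j$ at position $0$, the symbol $1$ at position $jp$, the symbol $0$ at position $\ell-1$, and $?$ elsewhere.

In a word $\lambda$ matching $r$, the possible offsets of $\pi_j$ are $0,\dots,p-1$. It matches at offset $i$ if and only if variable $i$ occurs in clause $j$ and $\lambda_i=\beta_j$. The three assertions follow; for the second, the modified $\pi_1$ matches at the offset of $z$. ∎

We encode this system by the word
$$g(x)=\pi_1\,\mathsf J\,\pi_2\,\mathsf J\cdots\pi_k\,\mathsf J\vdash r,$$
which belongs to the regular language $\mathcal Y=\{0,1,?,\mathsf J\}^*\,\mathsf J\vdash\{0,1,?\}^*$. A complete description ends with an additional symbol $\dashv$.

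The *search steps* use four instants $K,A,B,C$. They are $H,H^*,V$, extended by the sign $0$ at $K$, together with
$$V^*=(0,0,+,+),\quad Z=(0,0,0,+),\quad J=(0,-,-,-),\quad \pm E=(\pm,0,0,0).$$
The *expansion* of a word replaces each symbol by steps, as follows:

| Symbol | $?$ | $1$ | $0$ | $\mathsf J$ | $\vdash$ | $\dashv$ |
|---|---|---|---|---|---|---|
| Steps | $H^*V^*HV^*$ | $H^*V^*H^*V^*$ | $H^*VHVZ$ | $J$ | $(-E)E$ | $E$ |

Each pattern draws a staircase in the plane $(A,B)$. The symbols $\vdash$ and $\dashv$ will confine all these staircases to that of $r$. We first show that, without $\dashv$, there is room to keep them apart.

**Lemma 18.** *Let $G$ lie over a word $v$ of search steps. If $v$ is a power of one step, or a factor of the expansion of a word of $\mathcal Y$, then $G$ is realizable.*

*Proof.* We read sign vectors as vectors with entries $-1,0,1$. If $v$ is a power of $s$, we place each vertex $x$ at $t(x)s$. These points form a chain.

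Otherwise, write the expansion as $u_1Ju_2J\cdots u_{s-1}J(-E)E\,u_s$, where the $u_i$ consist of nonnegative steps. Let $d=(0,1,1,1)$ and $M=2+\max_i|u_i|$. We define a map $\gamma$ on the parameter interval of this expansion:

- on the interval of $u_i$, it follows the steps of $u_i$ at constant speed, starting from $-iMd$;
- on the open interval of the step $J$ after $u_i$, it takes the values $-(iM+\sigma)d$, where $\sigma$ increases from $0$ to $1$;
- on the interval of $(-E)E$, it goes from $-sMd$ to $-sMd-(1,0,0,0)$ and back.

The image of $\gamma$ is a chain. For parameters $\theta<\theta'$ in the closed interval of any step, $\gamma(\theta')-\gamma(\theta)$ has the sign of this step. Composing $t$ with the restriction of $\gamma$ to the factor $v$ gives a realization. ∎

We now turn to descriptions that reach the final symbol.

**Lemma 19.** *Let $G$ lie over a nonempty suffix $v$ of the expansion of $g(x)\dashv$, with all slots simple except possibly the last. If $v$ omits at least three steps, then $G$ is realizable. Otherwise, $G$ is realizable if and only if $x\in L$.*

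*Proof.* Let $\nu=|r|$.

*From a solution to a realization.* Let $\lambda$ solve the system. We realize the path of the whole expansion. Put $P_h=(0,2h,2h,4h)$ for $0\le h\le\nu$. A symbol that matches $\lambda_h$ is drawn from $P_h$ to $P_{h+1}$. Its steps keep $K=0$ and increase $A$ and $B$ by units. After the successive steps, the values of $C-4h$ are
$$1,2,2,4\ \text{ for }?,\qquad 1,2,3,4\ \text{ for }1,\qquad 2,2,2,2,4\ \text{ for }0.$$

We draw $\pi_j$ from $P_i$ to $P_{i+\ell}$, where $i$ is an offset at which it matches, and we draw $r$ from $P_0$ to $P_\nu$. Every offset is smaller than $\ell$, so each step $J$ strictly decreases $A$, $B$, and $C$. The symbol $\vdash$ goes from $P_0$ to $P_0-(1,0,0,0)$ and back. The last step goes from $P_\nu$ to $P_\nu+(1,0,0,0)$.

These points, together with the whole segment of the last step, are non-crossing:

- At $(K,A)$, we have $A=0$ when $K<0$, $A=2\nu$ when $K>0$, and $0\le A\le2\nu$ everywhere.
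- At $(A,B)$, all the points lie on one staircase.
- At $(B,C)$, the points of height $2h+1$ have $C\in[4h+2,\,4h+2+\lambda_h]$. Those of height $2h$ have $C\in[4h-2+\lambda_{h-1},\,4h+2]$, with $\lambda_{-1}=0$. Each of these intervals ends where the next begins.

To realize $G$, send the tails and heads of each slot but the last to the start and end of its step. This is well defined because these slots are simple. Send the vertices of the last slot to its segment, according to $t$.

Thus $G$ is realizable if $x\in L$. The expansions of $1$ and $?$ differ only in their third step. So, if $v$ omits at least three steps, the same construction applies to the modified system of Lemma 17, which is always solvable.

*From a realization to a solution.* Suppose that $v$ omits at most two steps and that $G$ has a realization.

We first apply Lemma 9 to $(K,A)$. The steps that change $A$ are vertical, and $\pm E$ are horizontal. Along $J,-E,E,H^*$, the rank changes by $-1,0,+1$. Hence all the edges that change $A$ lie on one vertical side, with a common value $K=\kappa$. The edges of $\vdash$ lie on the preceding side, and those of $\dashv$ on the next one.

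By Lemma 8, take a subgraph $G_0$ lying over the expansion of $r$ together with the two steps $E$ that surround it. At $(A,B)$, it draws a staircase with $2\nu$ horizontal sides, of heights $b_0<\dots<b_{2\nu-1}$. Let $[a,a']$ be its range in $A$. The graph $G_0$ has a vertex with $K<\kappa$ and a vertex with $K>\kappa$. By non-crossing, every vertex of $G$ with $K=\kappa$ has $A\in[a,a']$.

Set $\lambda_h=0$ if $b_{2h+1}$ is flat, and $\lambda_h=1$ otherwise. By Lemma 10, $\lambda$ matches $r$. Moreover, no height $b_{2h}$ is flat, since the expansion of each symbol of $r$ begins with $H^*$.

Now take a subgraph $G_j$ lying over the expansion of $\pi_j$ without its first two steps. At $(A,B)$, it draws a staircase with $2\ell-1$ horizontal sides. The range in $A$ of each of these sides is contained in $[a,a']$. It therefore overlaps, in more than a point, the range of a horizontal side of $G_0$. The union of the two staircases is non-crossing (Lemma 6), so these two sides have the same height and intersect.

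The union is thus a single staircase, whose horizontal sides have heights $b_0,\dots,b_{2\nu-1}$. Consecutive horizontal sides of $G_j$ are joined by vertical segments. Their heights are consequently $b_s,b_{s+1},\dots,b_{s+2\ell-2}$ for some $s$. The third step of the symbol at position $h$ of $\pi_j$ has height $b_{s+2h}$.

Since $\pi_j$ ends with $0$, the height $b_{s+2\ell-2}$ is flat. Hence $s$ is odd, say $s=2i+1$. By Lemma 10, $\pi_j$ matches $\lambda$ at offset $i$. This holds for every $j$, so the system is solvable and $x\in L$. ∎

## 5 Complexity of the Satisfiability Decision

In this section, we assemble the preceding devices. We first build an automaton whose tapes certify that its search steps come from a word $g(x)$. We then prove the main theorem and derive its consequences.

### 5.1 The Verifying Automaton

Let $\mathcal M$ be a deterministic one-tape machine that computes $g$ in polynomial time. We write its configurations as words, with the state inserted at the position of the head, and we allow it to add or delete a cell at the right end. It starts in the configuration $q_0x$ and halts in the configuration $q_f\,g(x)$, where $q_f$ is its only halting state. Successive configurations differ only in a bounded window, so a finite automaton can guess such a pair from left to right.

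We take two new symbols $\triangleright$ and $\#$, and give all symbols binary codes of the same length. To *write* a symbol on a tape is to move forward with the bits of its code. To *read it back* is to move backward with these bits in reverse order. To *emit* a symbol is to perform the search steps of its expansion.

The automaton has three tapes. Each transition performs at most one step, either a search step or a step on one tape. The automaton makes its guesses symbol by symbol, in four stages.

1. It guesses $y\in\mathcal Y$. It emits each symbol of $y$, and then writes this symbol on tape 3.
2. It guesses a binary word $x$, pairs $(c_1,d_1),\dots,(c_T,d_T)$ of successive configurations with $T\geq1$, and a word $z$ over the alphabet of $\mathcal Y$. Meanwhile, it writes
$$\triangleright\,q_0x\,\#\,d_1\,\#\cdots\#\,d_T\ \text{ on tape 1},\qquad \triangleright\,c_1\,\#\cdots\#\,c_T\,\#\,q_fz\ \text{ on tape 2}.$$
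3. It guesses symbols and reads each of them back on all three tapes, up to and including the first $q_f$. It continues on tapes 1 and 2, up to and including the next $\triangleright$.
4. It emits $\dashv$ by the transition $\omega$, and stops.

We keep only the states and transitions that occur in a run through all four stages. The *search word* of a run is its sequence of search steps.

**Lemma 20.** *We have the following properties:*

1. *From $x$, one can compute in polynomial time a run, made of whole instructions and consistent on each tape, whose search word is the expansion of $g(x)\dashv$.*
2. *The search word of a run without $\omega$ is a factor of the expansion of a word of $\mathcal Y$.*
3. *Let a run contain $\omega$ and another search step. Suppose that its instructions after the first search step are consistent on each tape. Then its search word is a suffix of the expansion of $g(x)\dashv$, where $x$ is the word guessed in Stage 2.*

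*Proof.* For the first property, take $y=z=g(x)$ and the computation of $\mathcal M$ on $x$. The words written on tapes 1 and 2 are equal. On tape 3, the symbol $q_f$ is read back across cells that were not visited before.

The second property follows from the construction.

For the third, the run begins in Stage 1, so it contains Stages 2 and 3 entirely. By consistency on tape 2, Stage 3 reads back $q_fz$ and then the rest of the word on that tape. The symbol $\triangleright$ occurs only at the beginning of the words on tapes 1 and 2. By consistency on tape 1, these two words are therefore equal. Hence $c_1=q_0x$, $c_{i+1}=d_i$ for $i<T$, and $d_T=q_fz$. It follows that $z=g(x)$.

Let $y'$ consist of the symbols that the run emits, at least in part, during Stage 1. Each of them is afterwards written entirely on tape 3. Stage 3 compares $y'$ with $q_fz$ from the right. Since $y'$ does not contain $q_f$, it is a suffix of $z$. ∎

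### 5.2 Universality

Networks can be put side by side, so $\mathrm{Sat}(\mathcal S)$ can always ask several questions at once. We accordingly denote by $L^\wedge$ the set of finite lists all of whose entries belong to $L$.

**Universality theorem.** *Let $L\subsetneq\{0,1\}^*$ be a language in NP. There are an integer $m$ and a set $\mathcal S$ of basic relations of $\mathrm{TPC}_m$ such that $\mathrm{Sat}(\mathcal S)$ and $L^\wedge$ are polynomial-time many-one equivalent. In particular, $\mathrm{Sat}(\mathcal S)$ and $L$ are polynomial-time Turing equivalent.*

*Moreover, $m$ and $\mathcal S$ can be computed from a nondeterministic machine for $L$ and a polynomial bound on its running time.*

*Proof.* Take the automaton of Section 5.1, its alphabet $\Sigma$, and its control devices. Add three *tape devices* and one *search device*. Each sends a transition to the step that it performs for this device, if any, and sends all the other letters to zero. Let $\rho$ be the juxtaposition of all these devices, and let $\mathcal S=\rho(\Sigma)$. Every part of this construction is effective.

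We first reduce $L^\wedge$ to $\mathrm{Sat}(\mathcal S)$. Given $x$, form the path of the word of the run from Lemma 20(1). It is realizable for the control devices (Lemma 14) and for the tape devices (Lemma 16). It is realizable for the search device if and only if $x\in L$ (Lemma 19). We map a list to the disjoint union of its paths and conclude by Lemma 5.

We now reduce $\mathrm{Sat}(\mathcal S)$ to $L^\wedge$. Regard the given network as a $\Sigma$-graph. By Proposition 12, we can test in polynomial time whether it is realizable for the control and tape devices. If it is not, we output a fixed list outside $L^\wedge$.

Otherwise, only the search device remains. Consider a connected component $G$. By Proposition 15, we may assume that $G^\circ$ lies over a word $w$, which we compute. Contracting the transitions without a search step gives a graph lying over the search word $v$ of $w$. We have three cases.

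- The word $v$ is a power, possibly empty, of one step. This includes the case where $w$ is a power of one transition. Then $G$ is realizable by Lemma 18.
- The word $w$ is a run without $\omega$. Then $G$ is realizable by Lemmas 20(2) and 18.
- The word $w$ is a run containing $\omega$ and another search step. Its part after the first search step consists of whole tape instructions. These are consistent on each tape, by Lemmas 8 and 16. By Lemma 20(3), $v$ is a suffix of the expansion of $g(x)\dashv$, for a word $x$ that we read from $w$. All slots but the last are simple, by Proposition 15 and Lemma 8. Thus Lemma 19 applies. If $v$ omits at least three steps, then $G$ is realizable. Otherwise, $G$ is realizable if and only if $x\in L$, and we add $x$ to the output list.

By Lemma 5, the network is satisfiable if and only if every entry of the output list belongs to $L$. ∎

### 5.3 Consequences for the Classification of Fragments

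The excluded language $\{0,1\}^*$ is Turing equivalent to any tractable fragment. The polynomial-time Turing degrees of the fragments are therefore exactly those of NP. We can also determine their many-one degrees.

**Corollary 21.** *Let $L\in\mathsf{NP}$ have a member and a non-member. Then $L$ is polynomial-time many-one equivalent to $\mathrm{Sat}(\mathcal S)$ for some $m$ and some $\mathcal S\subseteq\mathrm{PA}^m$ if and only if $L^\wedge$ is polynomial-time many-one reducible to $L$.*

*Proof.* The condition is sufficient by the universality theorem. It is necessary because disjoint union reduces $\mathrm{Sat}(\mathcal S)^\wedge$ to $\mathrm{Sat}(\mathcal S)$. ∎

The dichotomy of the interval algebra thus has no analogue for temporal sequences of points, unless $\mathsf P=\mathsf{NP}$.

**Corollary 22.** *Assume $\mathsf P\neq\mathsf{NP}$. For every sufficiently large $m$, some set of basic relations of $\mathrm{TPC}_m$ has a satisfiability problem that is neither in P nor NP-complete.*

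*Proof.* Apply the universality theorem to the language of Ladner (1975) recalled in Section 2.3. To increase $m$, append the sign $0$ to every relation. ∎

Nor can an effective list of decidable sufficient conditions cover all the tractable fragments.

**Corollary 23.** *Assume $\mathsf P\neq\mathsf{NP}$, and consider the pairs $(m,\mathcal S)$ where $\mathcal S$ is a set of basic relations of $\mathrm{TPC}_m$. Neither the pairs for which $\mathrm{Sat}(\mathcal S)$ is in P nor those for which it is NP-complete form a recursively enumerable set.*

*Proof.* Let $X$ be a Turing machine, started on the empty input. Let $L_X$ contain the nonempty words $u$ such that $u$ encodes a satisfiable formula or $X$ does not halt within $|u|$ steps. This language is cofinite if $X$ never halts, and NP-complete otherwise. The fragment computed from it is therefore tractable if and only if $X$ never halts.

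Now replace "does not halt" by "halts" in the definition. The resulting fragment is NP-complete if and only if $X$ never halts. Since non-halting is not recursively enumerable, both assertions follow. ∎

Finally, these results carry over to *loose integrations*. There, $m$ formalisms are interpreted on one universe, and a tuple of relations denotes the intersection of their interpretations.

**Corollary 24.** *For every $m$, some loose integration of $m$ point algebras has the same satisfiable networks as $\mathrm{TPC}_m$. The universality theorem and Corollaries 21 to 23 therefore hold for this family of loose integrations.*

*Proof.* Enumerate the finite non-crossing subsets of $\mathbb Z^m$. Translate each one along the diagonal, beyond all the preceding ones in every coordinate. Their union is non-crossing and contains a translate of each of them. Take it as the universe, and let the $i$-th point algebra compare $i$-th coordinates. We conclude by Lemma 3. ∎

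## 6 Discussion and Conclusion

We end by delimiting the scope of these results and by indicating the classification problems that they leave open.

### 6.1 Limitations

The number of instants depends on $L$, and we have not tried to make it small. Some dependence is unavoidable if $\mathsf P\ne\mathsf{NP}$: for a fixed $m$ there are finitely many fragments, so their tractability is decidable.

Our fragments do not contain all the basic relations. Nor are they *subclasses*, that is, sets closed under composition, intersection, and converse. This distinction matters for temporal sequences, because passing to the generated subclass can change the complexity.

**Example 25.** The set $\{E,H,V,Z\}$ of relations of $\mathrm{TPC}_4$ is tractable, by Proposition 12. Every search step is obtained from it by componentwise composition and converse. The subclass that it generates is therefore NP-complete, by Lemma 19 applied to an NP-complete language.

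We make no claim about a dichotomy restricted to subclasses. Corollary 23 also concerns tractability by any algorithm, and not specifically by the algebraic closure.

### 6.2 Conclusion and Future Work

We have shown that sets of basic relations between points moving on a line realize every polynomial-time Turing degree of NP. This happens although each instant is governed by the point algebra and interacts only with its two neighbors. Unless $\mathsf P=\mathsf{NP}$, the fragments of combined qualitative formalisms therefore admit neither a dichotomy nor an effective complete list of tractability conditions.

Several questions remain. The first is whether a dichotomy holds for the subclasses of $\mathrm{TPC}_m$. The second is to find, assuming $\mathsf P\ne\mathsf{NP}$, the least number of instants for which an intermediate fragment exists. Finally, two overlapping scales, such as weeks and months, also draw a staircase, so one may ask whether multi-scale reasoning with incomparable scales is universal too.
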